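\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inT}{\operatorname{int}}

\title{Reach and the threshold for linear convergence\\
of alternating projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drusvyatskiy, Ioffe and Lewis proved that alternating projections between two
closed sets converge locally linearly under intrinsic transversality. We replace
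that sufficient condition by a sharp one. To any two closed sets and a common
point we attach a number $\rho$, the critical reach, which vanishes under
intrinsic transversality. Local convergence is uniformly linear if $\rho<1$, and
is not if $\rho>1$. Whenever $\rho\ge1$, a generic change of coordinates tangent
to the identity destroys local convergence altogether, so $\rho<1$ is the weakest
first-order condition that ensures convergence at any speed. For two
semi-algebraic sets, one a manifold, and a generic inner product, $\rho<1$ is
necessary and sufficient for uniform linear convergence.
\end{abstract}

\section{Normals and transversality}

Transversality conditions prevent short segments between two sets from being
nearly perpendicular to both. They are usually expressed through the directions
of normal vectors. A normal to a nonconvex set also has a natural length, namely
the distance one can travel along it before the nearest point changes. We show
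that these lengths determine the local behavior of alternating projections.

Throughout, $X$ and $Y$ are closed subsets of a Euclidean space $\E$, and
$z\in X\cap Y$. We write $d(p,X)$ for the distance from $p$ to $X$, $P_X(p)$ for
the set of nearest points, $B_R(p)$ for the closed ball, and $\widehat p=p/|p|$.
For $x\in X$ and $R>0$, the unit normals of \emph{reach} at least $R$ form the set
\[
N_X^R(x)=\big\{v\in\E:\ |v|=1,\ x\in P_X(x+Rv)\big\}.
\]
Expanding squares, we see that a unit vector $v$ lies in this set exactly when
\begin{equation}\label{reach}
2R\ip{v}{a-x}\le|a-x|^2\qquad\text{for all }a\in X.
\end{equation}
In particular the set shrinks as $R$ grows. The idea of reach is Federer's
\cite{Fed}, and this directional version appears in \cite{NR}. The nonnegative
multiples of such vectors, for all $R>0$, are the proximal normals at $x$. Limits
of proximal normals at points tending to $x$ form the normal cone $N_X(x)$
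\cite{RW}.

The two sets are \emph{transversal} at $z$ if $N_X(z)\cap-N_Y(z)=\{0\}$. They are
\emph{intrinsically transversal} there, with constant $\kappa\in(0,1]$, if
\begin{equation}\label{intr}
\max\Big\{d\big(\widehat{y-x},N_X(x)\big),\ d\big(\widehat{x-y},N_Y(y)\big)\Big\}
\ge\kappa
\end{equation}
for all $x\in X\setminus Y$ and $y\in Y\setminus X$ near $z$. They are
\emph{subtransversal} there if, for some constant $\tau$, we have
$d(x,X\cap Y)\le\tau\,d(x,Y)$ for all $x\in X$ near $z$. (The triangle inequality
shows this is equivalent to the usual symmetric definition.) Each of these
properties implies the next \cite{DIL}.

Condition \eqref{intr} tests every normal, however short. We will test only those
of reach at least $\lambda|x-y|$. The infimum $\rho\in[0,\infty]$ of the ratios
$\lambda$ for which the sets pass this weaker test is their \emph{critical reach}
at $z$ (Definition \ref{def}).

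\section{Alternating projections}

A \emph{run} of the method of alternating projections is a sequence with
$x_0\in X$ and
\[
y_n\in P_Y(x_n),\qquad x_{n+1}\in P_X(y_n)\qquad(n=0,1,2,\dots).
\]
We say that the method converges \emph{uniformly linearly} near $z$, with rate
$\gamma\in[0,1)$, if there is a constant $C$ such that every run starting close
enough to $z$ has a limit $x_\infty\in X\cap Y$ satisfying
\begin{equation}\label{unif}
|x_n-x_\infty|\le C\gamma^n\,d(x_0,Y)\qquad(n=0,1,2,\dots).
\end{equation}
The case $n=0$ shows that subtransversality is necessary for this property.

For convex sets, subtransversality is also sufficient \cite{BB}. Without
convexity, linear convergence was proved for transversal manifolds by Lewis and
Malick \cite{LM}, and for transversal sets of which one is super-regular by Lewis,
Luke and Malick \cite{LLM}. Bauschke, Luke, Phan and Wang \cite{BLPW} weakened
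these hypotheses by discarding normals that the method cannot use, an idea close
in spirit to ours. Hesse and Luke \cite{HL} combined subtransversality with
regularity of both sets. Drusvyatskiy, Ioffe and Lewis \cite[Theorem 6.1]{DIL}
removed regularity entirely: intrinsic transversality alone suffices, whereas
subtransversality does not.

This left the problem, recorded in \cite{KLT,Kru}, of finding the weakest property
between transversality and subtransversality that gives local linear convergence.
Intrinsic transversality is still described as one of the most general conditions
available \cite{YGY}. In the other direction, Luke, Teboulle and Thao \cite{LTT}
showed that several forms of linear convergence force subtransversality. The
following answer summarizes our main result.

\begin{thm}\label{basic}
Let two closed sets have critical reach $\rho$ at a common point $z$. Alternating
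projections converge uniformly linearly near $z$ if $\rho<1$, and do not if
$\rho>1$. Moreover, $\rho<1$ if and only if, after every $C^1$ change of
coordinates that fixes $z$ and has identity derivative there, all runs starting
near $z$ converge to points of the intersection, at whatever speed.
\end{thm}

The closest work besides \cite{DIL} is that of Noll and Rondepierre \cite{NR}, who
prove linear convergence under ``separability'' and ``H\"older regularity''. These
two hypotheses concern triples of consecutive iterates, and can be checked once
the steps are known to contract. That is done for intrinsic transversality in
\cite[Propositions 2 and 8]{NR}, using the estimate from \cite{DIL}, and it could
be done in the same way here. Our gain over \cite{NR} is therefore not a formally
larger class of examples. It is a single test on normals that needs no regularity
and has a converse. Reach also plays opposite roles in the two approaches: in
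\cite{NR} long normals supply regularity, while here they are the only obstruction.

Section \ref{sec:def} defines the critical reach and computes an example, and
Section \ref{sec:stat} gives a metric description of the threshold. Section
\ref{sec:tools} develops three tools, including a closing lemma that turns a
nearly stationary pair of points into an attracting one. We prove the main result
in Section \ref{sec:main} and treat semi-algebraic sets in Section \ref{sec:semi}.

\section{Critical reach}\label{sec:def}

\begin{defn}\label{def}
Let $\lambda>0$. The sets $X$ and $Y$ are \emph{$\lambda$-transversal} at $z$ if
there is an angle $\alpha\in(0,\frac\pi2]$ such that
\[
\max\big\{\angle(v,y-x),\ \angle(w,x-y)\big\}\ge\alpha
\]
for all $x\in X\setminus Y$ and $y\in Y\setminus X$ near $z$, and all
$v\in N_X^{\lambda|x-y|}(x)$ and $w\in N_Y^{\lambda|x-y|}(y)$. The \emph{critical
reach} $\rho$ is the infimum of such $\lambda$, with $\inf\emptyset=\infty$.
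\end{defn}

The property weakens as $\lambda$ grows, so it holds for $\lambda>\rho$ and fails
for $\lambda<\rho$. It fails exactly when there are points $x_k\in X\setminus Y$
and $y_k\in Y\setminus X$ tending to $z$, with gaps $\ell_k=|x_k-y_k|$, and normals
$v_k\in N_X^{\lambda\ell_k}(x_k)$ and $w_k\in N_Y^{\lambda\ell_k}(y_k)$, such that
\begin{equation}\label{aligned}
y_k-x_k=\ell_kv_k+o(\ell_k),\qquad x_k-y_k=\ell_kw_k+o(\ell_k).
\end{equation}
We call such a sequence \emph{$\lambda$-aligned}.

\begin{prop}\label{implication}
Intrinsic transversality with constant $\kappa$ implies $\lambda$-transversality
with angle $\arcsin\kappa$ for every $\lambda>0$, and hence $\rho=0$.
\end{prop}

\begin{proof}
If both angles in Definition \ref{def} were less than $\arcsin\kappa$, then both
distances in \eqref{intr} would be less than $\kappa$.
\end{proof}

Every finite positive value of $\rho$ occurs, even for algebraic sets.

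\begin{exa}[A plane and a Whitney umbrella]\label{umbrella}
For $h>0$, consider the subsets
\[
X=\{(s,t,r):r=0\},\qquad Y=\{(s,t,r):t^2r=h(t^4-s^2)\}
\]
of $\R^3$. We claim that their critical reach at the origin is $1/(2h^2)$. Note
that $Y$ consists of the vertical axis and the graph of
$f(s,t)=h(t^2-s^2/t^2)$ over the region $t\ne0$.

Consider a $\lambda$-aligned sequence, with $y_k=(s_k,t_k,r_k)$. The normals $v_k$
are vertical, so $\ell_k\sim|r_k|$ and $w_k$ is asymptotically vertical. Proximal
normals to $Y$ along the axis are horizontal. Hence $y_k$ eventually lies on the
graph, and $\nabla f(s_k,t_k)\to0$. Since $f_s=-2hs/t^2$, we obtain
$s_k=o(t_k^2)$, then $r_k\sim ht_k^2$, and $w_k\to(0,0,-1)$. Expanding
\eqref{reach} to second order along the parabola $c(s)=(s,t_k,f(s,t_k))$ gives
\[
\lambda\ell_k\ip{w_k}{c''(s_k)}\le|c'(s_k)|^2 .
\]
In the limit this reads $2\lambda h^2\le1$.

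Conversely, suppose $2\lambda h^2<1$. For small $t>0$ take $x=(0,t,0)$ and
$y=(0,t,ht^2)$, with gap $\ell=ht^2$. Let $v=(0,0,1)$, and let $w$ be the unit
vector along $(\nabla f(0,t),-1)=(0,2ht,-1)$. On the disc of radius $2\lambda\ell$
about $(0,t)$ we have
\[
f_{ss}=-(2h+o(1))t^{-2},\qquad f_{st}=O(t^{-1}),\qquad f_{tt}=O(1)
\qquad(t\downarrow0).
\]
By Taylor's theorem, all $b\in Y\cap B_{2\lambda\ell}(y)$ therefore satisfy
\[
2\lambda\ell\ip{w}{b-y}\le\big(2\lambda h^2+o(1)\big)|b-y|^2\le|b-y|^2 .
\]
For $b$ outside this ball, the inequality between the outer terms is automatic.
Thus $w\in N_Y^{\lambda\ell}(y)$, and letting $t\downarrow0$ gives a
$\lambda$-aligned sequence.
\end{exa}

\section{Almost stationary pairs}\label{sec:stat}

Call a sequence of pairs of distinct points $x_k\in X$ and $y_k\in Y$, both
tending to $z$, \emph{almost stationary} if
\[
\frac{\min\{d(x_k,Y),\,d(y_k,X)\}}{|x_k-y_k|}\to1 .
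\]
These pairs need not be consecutive iterates of any run. The next result describes
the threshold $\rho=1$ through distances alone. For metric descriptions of
intrinsic transversality itself, see \cite{TBCV}.

\begin{prop}\label{metric}
An almost stationary sequence exists if and only if $\rho\ge1$.
\end{prop}

\begin{proof}
Suppose $\rho\ge1$. For each $\lambda\in(0,1)$ there is a $\lambda$-aligned
sequence. Since $d(x_k+\lambda\ell_kv_k,X)=\lambda\ell_k$, we have
\[
d(y_k,X)\ge\lambda\ell_k-|y_k-x_k-\lambda\ell_kv_k|=(2\lambda-1+o(1))\ell_k,
\]
and likewise for $d(x_k,Y)$. Now let $\lambda\uparrow1$ and take a diagonal
sequence.

Conversely, take an almost stationary sequence with gaps $\ell_k$, and fix
$0<\lambda<t<1$. Define $p_k=(1-t)x_k+ty_k$ and $q_k=(1-t)y_k+tx_k$, and choose
$a_k\in P_X(p_k)$ and $b_k\in P_Y(q_k)$. Since $|a_k-p_k|\le t\ell_k$, we obtain
the usual descent inequality for a damped projection (compare \cite{ABRS}):
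\[
(1-t)|a_k-x_k|^2+t|a_k-y_k|^2=|a_k-p_k|^2+t(1-t)\ell_k^2\le t\ell_k^2 .
\]
But $|a_k-y_k|\ge d(y_k,X)=(1-o(1))\ell_k$, so $a_k=x_k+o(\ell_k)$. Similarly
$b_k=y_k+o(\ell_k)$. Consequently $a_k\notin Y$ and $b_k\notin X$ for large $k$,
and $|a_k-b_k|\sim\ell_k$. The normals $\widehat{p_k-a_k}$ at $a_k$ and
$\widehat{q_k-b_k}$ at $b_k$ have reach at least $(t+o(1))\ell_k$, which
eventually exceeds $\lambda|a_k-b_k|$. Their angles with $b_k-a_k$ and $a_k-b_k$,
respectively, tend to zero. We have found a $\lambda$-aligned sequence for every
$\lambda<1$, so $\rho\ge1$.
\end{proof}

Call a $C^1$ diffeomorphism $F$ of $\E$ \emph{tangent to the identity} if $F(z)=z$
and $F'(z)=I$.

\begin{cor}\label{invariant}
If $F$ is tangent to the identity, then the condition $\rho<1$ holds for $X$ and
$Y$ if and only if it holds for $F(X)$ and $F(Y)$.
\end{cor}

\begin{proof}
We have $|F(a)-F(b)|/|a-b|\to1$ as distinct points $a,b$ tend to $z$. Furthermore,
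projections of points near $z$ onto any closed set containing $z$ stay near $z$.
Hence $F$ and $F^{-1}$ both preserve almost stationary sequences.
\end{proof}

We will also need two standard facts about Painlev\'e--Kuratowski convergence
\cite[Theorem 4.18 and Corollary 4.7]{RW}. First, a sequence of closed sets meeting
a fixed ball has a subsequence converging to a nonempty closed set. Second, if
$C_k\to C\ne\emptyset$ and $p_k\to p$, then $d(p_k,C_k)\to d(p,C)$. In that case
\begin{equation}\label{limits}
\text{any sequence $a_k\in P_{C_k}(p_k)$ is bounded, with all cluster points in $P_C(p)$.}
\end{equation}

\section{Decrease, stability and traps}\label{sec:tools}

Our first tool takes the place of the slope argument in \cite{DIL}. Its proof
projects one well-chosen point of the segment joining two iterates. When
$\lambda=\frac12$ that point is equidistant from the two sets, as in Kruger's
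formulation of intrinsic transversality \cite{Kru}.

\begin{thm}[Distance decrease]\label{decrease}
Suppose $X$ and $Y$ are $\lambda$-transversal at $z$ with angle $\alpha$, where
$\frac12\le\lambda<1$, and define
\begin{equation}\label{rate}
\gamma=1-\frac{1-\lambda}{\lambda}\sin^2\alpha .
\end{equation}
Then $d(y,X)\le\sqrt\gamma\,|x-y|$ for all $x\in X$ near $z$ and all $y\in P_Y(x)$.
\end{thm}

\begin{proof}
We may suppose $y\notin X$. Let $\ell=|x-y|$ and $u=\widehat{x-y}$, so that
$u\in N_Y^\ell(y)$. The continuous function
\[
s\mapsto d\big(y+(1-\lambda)su,X\big)-\lambda s
\]
is positive at $0$ and nonpositive at $\ell$, so it has a zero $s\in(0,\ell]$. Set
$p=y+(1-\lambda)su$, choose $a\in P_X(p)$, and write $e=|a-y|$. The triangle with
vertices $y,p,a$ has sides
\[
|p-y|=(1-\lambda)s,\qquad|p-a|=\lambda s,\qquad 0<e\le s .
\]
If $\beta$ is its angle at $y$, the law of cosines gives
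\begin{equation}\label{cos}
e^2=(2\lambda-1)s^2+2(1-\lambda)se\cos\beta .
\end{equation}
We claim that
\begin{equation}\label{claim}
2se\cos\beta\le e^2+s^2\cos^2\alpha .
\end{equation}
If $a\in Y$, this follows from \eqref{reach}, because $u\in N_Y^s(y)$. Otherwise
Definition \ref{def} applies to the points $a$ and $y$, which lie within $3|x-z|$
of $z$, and the normals $\widehat{p-a}\in N_X^{\lambda e}(a)$ and
$u\in N_Y^{\lambda e}(y)$. It shows that one of the angles of the triangle at $a$
and at $y$ is at least $\alpha$. Since $|p-a|\ge|p-y|$, the angle at $y$ is at
least as large as the angle at $a$, even if the triangle is degenerate. Thus
$\beta\ge\alpha$, and \eqref{claim} follows from
$2se\cos\alpha\le e^2+s^2\cos^2\alpha$.

Substituting \eqref{claim} into \eqref{cos} yields
$\lambda e^2\le\big(\lambda-(1-\lambda)\sin^2\alpha\big)s^2$. Hence
$d(y,X)\le e\le\sqrt\gamma\,\ell$.
\end{proof}

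The argument extends to any proper CAT(0) space. There we assume that one of the
Alexandrov angles $\angle_x(p,y)$ and $\angle_y(q,x)$ is at least $\alpha$ whenever
$x\in P_X(p)$ and $y\in P_Y(q)$ are distinct points near $z$ with
$d(p,x),d(q,y)\ge\lambda d(x,y)$. Take $p$ on the geodesic from $y$ to $x$ and work
in the Euclidean comparison triangle, whose angles are no smaller than the true
ones. Then $\beta\ge\alpha$ in all cases, and the same estimate follows. Unlike the
metric-space theorem of \cite{LLN}, this needs no super-regularity.

The second tool is a directional form of a classical estimate
\cite[Theorem 4.8]{Fed}.

\begin{lem}[Stability]\label{stable}
If $v\in N_X^R(x)$ and $0<r<R$, then all $p\in\E$ and $a\in P_X(p)$ satisfy
\[
|a-x|\le\frac{2R}{R-r}\,|p-x-rv| .
\]
\end{lem}

\begin{proof}
From $|a-p|\le|x-p|$ and \eqref{reach} we obtain
\[
|a-x|^2\le2\ip{p-x}{a-x}\le\frac rR|a-x|^2+2|p-x-rv|\,|a-x| .\qedhere
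\]
\end{proof}

The third tool produces nonconvergence. A \emph{trap} for $X$ and $Y$ is a pair of
disjoint closed balls $U,V$ such that
\[
P_Y(U)\subset\inT V\qquad\text{and}\qquad P_X(V)\subset\inT U .
\]
Then $\inT U$ meets $X$, while $U$ misses $Y$. A run starting in $U$ has $x_n\in U$
for all $n$, so it stays a positive distance from $X\cap Y$. By \eqref{limits} and
compactness, a trap remains a trap under perturbations of $X$ and $Y$ that are
small enough in the Hausdorff distance.

We name the next result after Pugh's closing lemma \cite{Pugh}. Using small $C^1$
perturbations to derive uniform rates from robust qualitative behavior is a
familiar strategy in dynamics \cite{Franks}. The first step of the proof is the
penalization behind Ekeland's principle \cite{Eke}.

\begin{thm}[Closing lemma]\label{closing}
Let $0<\e\le\frac1{100}$. Suppose $x\in X$ and $y\in Y$ satisfy $\ell=|x-y|>0$ and
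\[
\min\{d(x,Y),\,d(y,X)\}\ge(1-\e^2)\ell .
\]
Then the set $W=B_{\ell/4}(x)\cup B_{\ell/4}(y)$ misses $X\cap Y$, and there is a
$C^\infty$ map $g\colon\E\to\E$, vanishing outside $W$ and $48\e$-Lipschitz, such
that the sets $(I+g)(X)$ and $(I+g)(Y)$ have a trap inside $W$.
\end{thm}

\begin{proof}
The first assertion is clear. Rescale so that $\ell=1$, and let $u=x-y$. Let
$\bar x$ minimize $|\cdot-y|+\e|\cdot-x|$ over $X$. Comparison with $x$ shows
$|\bar x-x|\le\e$, and the triangle inequality gives
\begin{equation}\label{eke}
|a-y|\ge|\bar x-y|-\e|a-\bar x|\qquad\text{for all }a\in X .
\end{equation}
Define $\bar y\in Y$ symmetrically. We pull these two points towards each other
with conical bumps, setting $G=I+g_0$, where
\[
g_0(a)=48\e\Big[\big(\tfrac18-|a-\bar y|\big)^+-\big(\tfrac18-|a-\bar x|\big)^+\Big]u .
\]
The two bumps have disjoint supports in $\inT W$. Hence $g_0$ is $48\e$-Lipschitz
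and $G$ is a homeomorphism. The first bump vanishes on $X$ and the second on $Y$, so
$G(\bar x)=\bar x-6\e u$ and $G(\bar y)=\bar y+6\e u$. Define disjoint balls
\[
U=B_\e\big(G(\bar x)\big)\subset B_{8\e}(x),\qquad
V=B_\e\big(G(\bar y)\big)\subset B_{8\e}(y).
\]
We claim that $G(\bar x)$ is the unique nearest point in $G(X)$ to each $p\in V$.
Consider $a\in X$ with $m=|a-\bar x|>0$.

Suppose first that $m\ge\frac18$, so $G(a)=a$. The vector $G(\bar x)-p$ lies within
$3\e$ of $(1-12\e)u$, and therefore
\[
|G(a)-p|\ge1-\e^2-8\e>1-9\e\ge|G(\bar x)-p| .
\]

Now suppose $m<\frac18$. Let $q=p+6\e u$, so that $|q-y|\le14\e$ and
\[
G(\bar x)-p=\bar x-q,\qquad G(a)-p=a-q+48\e mu .
\]
Every $b\in B_{1/8}(\bar x)$ satisfies $|b-x|\le0.135$, and hence
\[
|b-y|\ge0.865\qquad\text{and}\qquad|(b-q)-u|\le0.275 .
\]
On this ball, the gradient of the function $|\cdot-q|-|\cdot-y|$ has norm
\[
\big|\widehat{b-q}-\widehat{b-y}\big|\le\frac{2|q-y|}{|b-y|}\le33\e .
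\]
Together with \eqref{eke}, this gives $|a-q|\ge|\bar x-q|-34\e m$. We also have
$\ip{\widehat{a-q}}{u}\ge\sqrt{1-0.275^2}>0.9$. By convexity of the norm,
\[
|G(a)-p|\ge|a-q|+43\e m\ge|G(\bar x)-p|+9\e m ,
\]
which proves the claim.

By symmetry, $G(\bar y)$ is the unique nearest point in $G(Y)$ to each point of
$U$. Thus $U,V$ is a trap for $G(X)$ and $G(Y)$. Finally, let $g$ be a sufficiently
fine mollification of $g_0$. It is $48\e$-Lipschitz, supported in $W$, and
uniformly close to $g_0$, so the trap persists.
\end{proof}

\section{Main result}\label{sec:main}

Consider the Banach space of $C^1$ maps $g\colon\E\to\E$ that vanish on $X\cap Y$
and outside $B_1(z)$, and satisfy $g'(z)=0$. Its norm is $\|g\|=\sup\|g'\|$, which
dominates $\sup|g|$. Let $\cF$ be the set of maps $I+g$ with $\|g\|<1$. This is a
Baire space, and its elements are diffeomorphisms tangent to the identity that fix
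each point of $X\cap Y$.

\begin{thm}[Threshold for linear convergence]\label{main}
Let closed sets $X,Y\subset\E$ have critical reach $\rho$ at $z\in X\cap Y$.
\begin{enumerate}
\item[{\rm(i)}] If $\rho<1$, then alternating projections converge uniformly
linearly near $z$. The rate \eqref{rate} is valid whenever the sets are
$\lambda$-transversal with angle $\alpha$ and $\frac12\le\lambda<1$. Uniform linear
convergence also holds for $F(X)$ and $F(Y)$, for every diffeomorphism $F$ tangent
to the identity.
\item[{\rm(ii)}] If $\rho>1$, then convergence is not uniformly linear. Indeed, for
any integer $N\ge1$ and any $\e>0$, there are points $x_0\in X\setminus Y$
arbitrarily near $z$ from which every run satisfies
\[
|x_n-x_0|\le\e\,d(x_0,Y)\qquad(n=1,\dots,N).
\]
\item[{\rm(iii)}] If $\rho\ge1$, then for all $F$ in a dense $G_\delta$ subset of
$\cF$, the sets $F(X)$ and $F(Y)$ have a trap in every neighborhood of $z$.
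\end{enumerate}
\end{thm}

\begin{proof}
(i) Since $\rho<1$, suitable $\lambda$ and $\alpha$ exist. Definition \ref{def} is
symmetric in the two sets. By Theorem \ref{decrease}, therefore, each step in the
sequence $x_0,y_0,x_1,y_1,\dots$ is at most $\sqrt\gamma$ times as long as the one
before, so long as the iterates stay in a fixed neighborhood of $z$. The first step
has length $d(x_0,Y)\le|x_0-z|$. If $x_0$ is close enough to $z$, induction shows
that all the iterates lie within $|x_0-z|/(1-\sqrt\gamma)$ of $x_0$, and so never
leave that neighborhood. The sequence is Cauchy, its limit lies in both sets, and
\eqref{unif} holds with $C=1/(1-\sqrt\gamma)$. The last assertion follows from
Corollary \ref{invariant}.

(ii) Fix $\lambda\in(1,\rho)$ and let $L=2\lambda/(\lambda-1)$. Given $\delta>0$,
all late terms $(x,y,v,w)$ of a $\lambda$-aligned sequence satisfy
\begin{equation}\label{delta}
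|y-x-\ell v|\le\delta\ell,\qquad|x-y-\ell w|\le\delta\ell,\qquad
\text{where }\ell=|x-y| .
\end{equation}
Consider any run with $x_0=x$. Lemma \ref{stable}, with $r=\ell$ and
$R=\lambda\ell$, gives
\[
|y_n-y|\le L\big(|x_n-x|+\delta\ell\big),\qquad
|x_{n+1}-x|\le L\big(|y_n-y|+\delta\ell\big).
\]
By induction, the error after $j$ projections is at most
$\big((L+1)^j-1\big)\delta\ell$. Setting $\eta=(L+1)^{2N}\delta$, we deduce
$|x_n-x_0|\le\eta\ell$ for $n\le N$, and $d(x_0,Y)=|x-y_0|\ge(1-\eta)\ell$. For
small $\delta$ this is the stated estimate. It implies
$d(x_N,Y)\ge(1-\e)d(x_0,Y)$, which contradicts \eqref{unif} when $\e=\frac12$ and
$C\gamma^N<\frac12$.

(iii) For $j\ge1$, let $\cF_j$ consist of those $F\in\cF$ for which $F(X)$ and
$F(Y)$ have a trap inside $B_{1/j}(z)$. This set is open, since traps persist. To
prove it dense, take any $F\in\cF$ and $\e\in(0,\frac1{100}]$. By Corollary
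\ref{invariant} and Proposition \ref{metric}, the sets $F(X)$ and $F(Y)$ have an
almost stationary sequence. Apply Theorem \ref{closing} to a late term. We obtain a
map $g$ supported in a compact set $W\subset B_{1/j}(z)$ that misses
$F(X)\cap F(Y)=X\cap Y$. The map $g\circ F$ then vanishes on $X\cap Y$, near $z$,
and outside $B_1(z)$, and $\|g\circ F\|\le96\e$. For small $\e$, the map
\[
(I+g)\circ F=F+g\circ F
\]
therefore lies in $\cF_j$, within distance $96\e$ of $F$. By Baire's theorem,
$\bigcap_j\cF_j$ is a dense $G_\delta$ set.
\end{proof}

Theorem \ref{basic} follows at once. So does \cite[Theorem 6.1]{DIL}, by Proposition
\ref{implication} with $\lambda=\frac12$, which gives the rate $1-\kappa^2$ for the
sequence $(x_n)$. (The proof in \cite{DIL} gains nearly this factor at each single
projection. We have not tried to optimize the constant.)

Call a property of the triple $(X,Y,z)$ \emph{first-order} if it is preserved by
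diffeomorphisms tangent to the identity. Transversality and subtransversality are
examples. Among all such properties, we can now identify the weakest one sought in
\cite{KLT,Kru}.

\begin{cor}[The weakest condition]
The property $\rho<1$ is first-order, follows from intrinsic transversality, and
implies uniform linear convergence and subtransversality. Conversely, suppose that a
first-order property guarantees, for a dense set of starting points in $X$ near $z$,
some run with a cluster point in $X\cap Y$. Then that property implies $\rho<1$.
\end{cor}

\begin{proof}
The first sentence collects results already proved. If the property held with
$\rho\ge1$, it would also hold for the sets $F(X)$ and $F(Y)$ in Theorem
\ref{main}(iii). But each trap contains a nonempty relatively open set of starting
points from which no run approaches the intersection.
\end{proof}

The sets in Example \ref{umbrella} are never intrinsically transversal. Convergence
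is nonetheless uniformly linear for $h>1/\sqrt2$, and it is not for $h<1/\sqrt2$.
The pairs for different $h$ are linearly equivalent, so all of them are
subtransversal. Thus $\rho<1$ lies strictly between intrinsic transversality and
subtransversality, even for a plane and an algebraic surface.

When $\rho=1$, either behavior is possible in the original coordinates. In $\R$,
with $z=0$, consider first
\[
X=\{0\}\cup\Big\{\frac1{2k}:k\ge1\Big\},\qquad
Y=\{0\}\cup\Big\{\frac1{2k+1}:k\ge1\Big\}.
\]
Runs visit the points $1/n$ in succession and converge sublinearly, so $\rho\ge1$.
At the point $1/n$, the reach of each normal and the distance to the other set are
both asymptotic to $n^{-2}$, so $\rho=1$. Next consider
\[
X=\{0\}\cup\bigcup_{k\ge2}10^{-k}\big\{1+\tfrac1k,\,2,\,4-\tfrac1k\big\},\qquad
Y=\{0\}\cup\bigcup_{k\ge2}10^{-k}\big\{1+\tfrac1k,\,3,\,4-\tfrac1k\big\}.
\]
Every run reaches the intersection after one projection, so $\rho\le1$. The pairs
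$10^{-k}(2,3)$ are almost stationary, so again $\rho=1$.

We give two further consequences. The first concerns \emph{averaged projections}
\cite{LLM}, the iteration $p_{n+1}\in\frac12\big(P_X(p_n)+P_Y(p_n)\big)$. Write
$\sigma(p)=d(p,X)+d(p,Y)$, and call this method uniformly linearly convergent if
$\sigma(p_n)\le C\gamma^n\sigma(p_0)$ for all runs starting near $z$, with fixed $C$
and $\gamma<1$.

\begin{cor}[Averaged projections]
For any two closed sets, uniform linear convergence of averaged projections implies
that of alternating projections. The converse is false.
\end{cor}

\begin{proof}
Suppose $\frac12<\lambda<\rho$. Take a term of a $\lambda$-aligned sequence
satisfying \eqref{delta}, and start from $p_0=\frac12(x+y)$. Apply Lemma
\ref{stable} with $r=\ell/2$ and $R=\lambda\ell$, and let
$L=4\lambda/(2\lambda-1)$. The projections of $p_n$ onto $X$ and $Y$ lie within
$L(|p_n-p_0|+\delta\ell)$ of $x$ and $y$ respectively, and the same bound holds for
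$|p_{n+1}-p_0|$. For fixed $N$ and small $\delta$, we deduce
$\sigma(p_N)\ge\ell/2\ge\sigma(p_0)/2>0$. Uniform linear convergence of averaged
projections therefore forces $\rho\le\frac12$, and Theorem \ref{main}(i) applies.
The converse fails in Example \ref{umbrella} when $1/\sqrt2<h<1$.
\end{proof}

The second consequence extends the convex theory of \cite{BB,LTT}. Unlike the
extension in \cite{HL}, it places no condition on normals. Call $X$
\emph{asymptotically convex} at $z$ if
\[
d\big(\tfrac12(a+b),X\big)=o(|a-b|)\qquad\text{as }a,b\to z\text{ in }X .
\]
Examples include convex sets, $C^1$ manifolds, and graphs of continuous functions
satisfying $f(s+t)+f(s-t)-2f(s)=o(t)$ uniformly in $s$.

\begin{cor}[Asymptotically convex sets]
If $X$ and $Y$ are asymptotically convex at $z$, then subtransversality, the
condition $\rho<1$, and uniform linear convergence are equivalent.
\end{cor}

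\begin{proof}
It suffices to show that subtransversality excludes an almost stationary sequence
$(x_k,y_k)$. Given one, with gaps $\ell_k$, pass to a subsequence along which
\[
\frac{X-x_k}{\ell_k}\to X',\qquad\frac{Y-x_k}{\ell_k}\to Y',\qquad
\frac{y_k-x_k}{\ell_k}\to u .
\]
The limit sets are closed and midpoint convex, and hence convex. Almost
stationarity gives $0\in P_{X'}(u)$ and $u\in P_{Y'}(0)$. Thus $\ip{u}{\cdot}$ is at
most $0$ on $X'$ and at least $1$ on $Y'$, so these sets are disjoint. But
subtransversality gives $d(x_k,X\cap Y)\le\tau\ell_k$, so they intersect.
\end{proof}

\section{Semi-algebraic sets}\label{sec:semi}

In many applications one set is an affine subspace or a manifold, and both are
semi-algebraic. For a generic inner product, we can then settle the borderline case
without changing the sets. We identify inner products on $\R^m$ with positive
definite matrices $A$, and write $|\cdot|_A$ and $\rho_A$ for the corresponding norm
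and critical reach.

We use three standard facts \cite{Coste}. Sets defined by first-order formulas in
semi-algebraic data are semi-algebraic. A semi-algebraic set-valued map has a
semi-algebraic selection on its domain. Finally, after removing a closed
semi-algebraic set of positive codimension, the domain of a semi-algebraic function
is open and the function is continuous on it.

\begin{thm}[Generic equivalence]
Let $X,Y\subset\R^m$ be closed and semi-algebraic, and suppose $X$ is a $C^1$
manifold around $z\in X\cap Y$. For every inner product $B$ outside a semi-algebraic
set of positive codimension, alternating projections in the norm $|\cdot|_B$ converge
uniformly linearly near $z$ if and only if $\rho_B<1$.
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{main}(i). For necessity, consider the set of pairs
$(A,u)$ for which some sequence $(x_k,y_k)$, almost stationary in the norm
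$|\cdot|_A$, satisfies
\[
\frac{y_k-x_k}{|y_k-x_k|_A}\to u .
\]
Writing this condition with quantifiers shows that the set is semi-algebraic. By
Proposition \ref{metric}, its projection onto the first factor is
$S=\{A:\rho_A\ge1\}$. Choose a semi-algebraic selection $u(\cdot)$ on $S$, and a
closed semi-algebraic set $D$ of positive codimension such that $S\setminus D$ is
open and $u(\cdot)$ is continuous on it. We show that convergence is not uniformly
linear for any $B\in S\setminus D$.

Define $H(A)=A-A\,u(A)u(A)^TA$, and take a closed ball in $S\setminus D$ centered at
$B$. For small $t>0$, the continuous map $A\mapsto B-tH(A)$ sends this ball into
itself. Brouwer's theorem gives $A\in S$ with $B=A+tH(A)$. Writing $u=u(A)$, we have
$|u|_A=1$ and
\begin{equation}\label{stretch}
|\xi|_B^2=|\xi|_A^2+t\big(|\xi|_A^2-\ip{u}{\xi}_A^2\big)\qquad(\xi\in\R^m).
\end{equation}
Thus $|\xi|_B\ge|\xi|_A$, with equality exactly on the line spanned by $u$.

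Take a sequence $(x_k,y_k)$ corresponding to $(A,u)$, and let
$\ell_k=|x_k-y_k|_A$. Since $X$ is a $C^1$ manifold around $z$, the sets
$(X-x_k)/\ell_k$ converge to its tangent space $T$ at $z$. Along a subsequence, the
sets $(Y-x_k)/\ell_k$ converge to a closed set $Y'$ containing $u$. By almost
stationarity, the $A$-distances from $u$ to $T$ and from $0$ to $Y'$ both equal $1$.
In particular, $u$ is $A$-orthogonal to $T$. By \eqref{stretch}, the projections in
the norm $|\cdot|_B$ satisfy
\[
P_{Y'}(0)\subset\{u,-u\}\qquad\text{and}\qquad P_T(u)=P_T(-u)=\{0\}.
\]

For each $k$, take any run $(x^k_n,y^k_n)$ in the norm $|\cdot|_B$ with $x^k_0=x_k$.
Using \eqref{limits} and induction on $n$, we find for each fixed $n$ that
$(x^k_n-x_k)/\ell_k\to0$ as $k\to\infty$, while $(y^k_n-x_k)/\ell_k$ approaches the
set $\{u,-u\}$. Hence
\[
\frac{|x^k_n-y^k_n|_B}{|x^k_0-y^k_0|_B}\to1\qquad(k\to\infty).
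\]
Inequality \eqref{unif} would bound this ratio by $C\gamma^n$, which is impossible
for large $n$.
\end{proof}

\end{document}
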